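# A Sharp Trade-off between NTK Conditioning and the Mean Predictor in Deep, Uniformly Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Pennington and Schoenholz found that a very wide, very deep network either has an exponentially ill-conditioned Neural Tangent Kernel (NTK) or makes test predictions that vanish with depth. We determine how far this trade-off can be improved. We consider infinitely wide fully connected networks obtained by truncating one sequence of uniformly nonlinear layers at depth $l$. The training set is a fixed set of $m$ points on the sphere with centered labels.

A non-vanishing mean predictor is compatible with condition number $O(\omega_l)$, for nondecreasing $\omega_l$, if and only if $\sum_l 1/(l\omega_l)<\infty$. Thus $O(\log l)$ is impossible, while $(\log l)^p$ is attained for every $p>1$, even by a single activation with constant weight and bias variances.

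Under a further regularity condition with exponent $\alpha$ ($1$ for tanh, $1/2$ for ReLU), and when the layer susceptibilities converge, we also find the exact frontier for bounded conditioning. If the condition number tends to $K>1$, the slowest possible decay of the predictor is $l^{-a+o(1)}$, where $1/a=1/(1+\alpha)+(K-1)/m$. A family of shifted ReLUs attains the whole frontier for $\alpha=1/2$.

## 1. Introduction

Gradient descent on an infinitely wide network is described by the NTK (Jacot et al., 2018; Lee et al., 2019). Xiao et al. (2020) used this description to study two properties of a network of depth $l$. They measured trainability by the condition number $\kappa_l$ of the NTK on the training set. They measured generalization by the size of the mean prediction $\mu_l=P(\Theta^{(l)})Y_{\rm train}$ on test points.

In the three regimes they analyzed, the two measures pull in opposite directions (Table 1). The predictor survives at infinite depth only in the ordered phase, where $\kappa_l$ is exponentially large. They suggested that good conditioning must lead to poor generalization. This leaves open whether the conflict persists for other activations and initializations, and whether its price is really exponential.

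We show that the conflict persists, but that its price is barely more than logarithmic. We allow the activation and the variances to change from layer to layer, provided the layers remain uniformly nonlinear (Assumption A below). The dataset is fixed, and limits are taken along one sequence of layers. Our contributions are as follows.

- **A lower bound at every depth.** If a network of depth $l$ has a test prediction of constant size, then the NTK of one of its layers has condition number $\Omega(\log l)$.
- **The exact price of generalization.** An integral test decides which growth rates of $\kappa_l$ permit a non-vanishing predictor. An explicit activation attains $\kappa_l\asymp(\log l)^p$ for any $p>1$, and its predictor converges to a kernel interpolant.
- **The exact frontier for bounded conditioning.** For regular layers with convergent susceptibilities, we find the best decay exponent of $\mu_l$ for each limiting condition number above one. The critical tanh and ReLU networks of Xiao et al. lie on this frontier.

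| Network | $\kappa_l$ | $\mu_l$ on test points |
|---|---|---|
| Chaotic (Xiao et al.) | $\to1$ | exponentially small |
| Critical (Xiao et al.) | $\to\frac{m+2}2$ (tanh), $\frac{m+3}3$ (ReLU) | $O(1/l)$ |
| Ordered (Xiao et al.) | exponentially large | data-dependent limit |
| $1+\max(z,-2a)$, $0<a<\frac32$ | $\to1+m(\frac1a-\frac23)$ | of order $l^{-a}$ |
| $1+\max(z,z_0)$, $z_0>0$ | $\asymp l^{z_0/2}$ | tends to an interpolant |
| Activation (2), $p>1$ | $\asymp(\log l)^p$ | tends to an interpolant |
| Any layers satisfying Assumption A | if $O(\log l)$ | then $\to0$ |

**Table 1. Conditioning and prediction at large depth.** Rows 4–6 use the stated activation in every layer, with $\sigma_w^2=2$, $\sigma_b=0$ and a large enough input variance.

## 2. Related Work

The ordered and chaotic phases were studied by Poole et al. (2016) and Schoenholz et al. (2017). The closest work to ours is Xiao et al. (2020). Hayou et al. (2019) also computed large-depth rates for the NTK, and Agarwal et al. (2020) showed that depth improves conditioning for normalized activations. These papers analyze given initializations. We know of no earlier bound that relates conditioning to prediction over all choices of layer variances.

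Degeneracy at large depth can be avoided by making the layers nearly linear. This is the effect of shaped activations (Martens et al., 2021; Li et al., 2022), of scaled residual branches (Hayou et al., 2021), and of letting the variance of a tanh network vanish (Roberts et al., 2022; Combette et al., 2026). Our lower bounds show what is lost without this device, and our examples do not use it.

Tamai et al. (2023) proposed that the critical NTK is a function of depth times input distance. Section 6.5 uses their mechanism. Radhakrishnan et al. (2023) showed that the sign of a vanishing predictor can still classify well, and St-Arnaud et al. (2025) scale depth together with sample size. We keep the metric of Xiao et al., which concerns squared loss on a fixed dataset.

The view of kernels as generating functions comes from Daniely et al. (2016) and Liang and Tran-Bach (2022). The substitution $\epsilon\mapsto\epsilon^{-\alpha}$ in Appendix B is classical for branching processes (Slack, 1968).

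## 3. Background

Inputs lie on the unit sphere of $\mathbb R^d$, with $d\ge3$. We use the NTK parameterization, with one learning rate for all layers, and take the width to infinity first. Layer $0$ is linear, with covariance and NTK both equal to $q_0\langle x,x'\rangle$. Layer $l\ge1$ has a nonconstant Lipschitz activation $\phi_l$ and variances $\sigma_{w,l}^2>0$ and $\sigma_{b,l}^2\ge0$. Its pre-activations have variance $q_l$.

For standard Gaussians $U,V$ with correlation $c$, let
$$f_l(c)=q_l^{-1}\Big(\sigma_{w,l}^2\,\mathbb E\big[\phi_l(\sqrt{q_{l-1}}U)\,\phi_l(\sqrt{q_{l-1}}V)\big]+\sigma_{b,l}^2\Big).$$
Two inputs with $\langle x,x'\rangle=c$ have covariance $q_lc_l(c)$ and NTK $q_l\theta_l(c)$ at layer $l$. Here $c_0=\theta_0=c$, and the usual recursions read
$$c_l=f_l(c_{l-1}),\qquad \theta_l=c_l+f_l'(c_{l-1})\,\theta_{l-1}.\tag{1}$$

A *generating function* is a power series with nonnegative coefficients that sum to one. By the Hermite expansion, $f_l$ is a generating function. Hence so are $c_l$ and $\bar\theta_l=\theta_l/\theta_l(1)$.

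The *susceptibility* of layer $l$ is $\chi_l=f_l'(1)$. Its nonlinearity is described by the convex, nonincreasing function $\psi_l(\epsilon)=f_l'(1-\epsilon)/\chi_l$ on $[0,1]$. If $U,V$ have correlation $1-\epsilon$ and $v=\sqrt{q_{l-1}}$, then
$$1-\psi_l(\epsilon)=\frac{\mathbb E\big(\phi_l'(vU)-\phi_l'(vV)\big)^2}{2\,\mathbb E\,\phi_l'(vU)^2}.$$

**Assumption A (uniform nonlinearity).** There are $\alpha\in(0,1]$ and $C_0$ such that, for all $l$ and all $\epsilon\in[0,1]$,
$$\psi_l(1)\ge C_0^{-1},\qquad C_0^{-1}\epsilon^\alpha\le1-\psi_l(\epsilon)\le C_0\epsilon^\alpha .$$

**Assumption B (regularity).** In addition, there are numbers $\nu_l$ with $|1-\psi_l(\epsilon)-\nu_l\epsilon^\alpha|\le C_0\epsilon^{2\alpha}$.

For ReLU, $1-\psi_l(\epsilon)=\arccos(1-\epsilon)/\pi$, so both assumptions hold with $\alpha=1/2$ for every choice of variances. For tanh and erf, they hold with $\alpha=1$ whenever $q_l$ stays in a compact subset of $(0,\infty)$. This follows from Taylor's theorem and the convexity of $\psi_l$.

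## 4. Metrics and Main Results

Fix training inputs $x_1,\dots,x_m$, with $m\ge2$, and a test input $x$. We assume that no two of these are parallel, and let $b<1$ bound their absolute inner products. The labels $Y=(y_i)\in[-1,1]^m$ sum to zero and are not all zero.

Let $\kappa_l$ be the ratio of the extreme eigenvalues of $\Theta^{(l)}_{\rm train,train}$, and put
$$\mu_l(x)=\Theta^{(l)}_{x,\rm train}\big(\Theta^{(l)}_{\rm train,train}\big)^{-1}Y,\qquad \Delta_l=\min\{1,|\mu_l(x)|\}.$$
If the matrix is singular, we set $\kappa_l=\infty$ and $\Delta_l=1$.

**Theorem 1 (finite depth).** Under Assumption A, let $K_l=\max_{1\le k\le l}\kappa_k$. There is $C=C(\alpha,C_0,b)$ such that, for every $l\ge1$,
$$\Delta_l\le Cm\;l^{-m/(C(m+K_l))}.$$

We say that a sequence of layers *generalizes at infinite depth* if $\mu_l$ converges uniformly on the sphere to a continuous interpolant of the training data. In our examples the limit is a kernel interpolant with an explicit test error bound (Proposition 1).

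**Theorem 2 (integral test).** Let $\omega_l\ge1$ be nondecreasing.

(a) Suppose $\sum_l1/(l\omega_l)=\infty$. If Assumption A holds and $\kappa_l=O(\omega_l)$, then $\mu_l(x)\to0$ for every $x\notin\{\pm x_i\}$.

(b) Suppose $\sum_l1/(l\omega_l)<\infty$. For each of ReLU, tanh and erf, there are layer-dependent variances such that $q_l$ is constant, $\kappa_l=O(\omega_l)$, and the network generalizes at infinite depth.

(c) For every $p>1$ there is $z_0>0$ with the following property. Use the activation
$$\phi(z)=1+\max(z,z_0)-\frac{p}{\log\big(e+(z-z_0)_+\big)}\tag{2}$$
in every layer, with $\sigma_w^2=2$, $\sigma_b=0$ and $q_0$ large enough. Then Assumption A holds, $\kappa_l\asymp(\log l)^p$, and the network generalizes at infinite depth.

**Theorem 3 (bounded conditioning).** For $K\ge1$, define $a$ by
$$\frac1a=\frac1{1+\alpha}+\frac{K-1}m .$$

(a) Suppose Assumptions A and B hold, and that either $\chi_l$ converges or $\limsup\chi_l\le1$. If $\limsup\kappa_l\le K$, then $|\mu_l(x)|\le l^{-a+o(1)}$.

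(b) For every $K>1$ and $\alpha\in\{1/2,1\}$, there is such a network for which $\kappa_l\to K$ and $l^a\mu_l(x)$ has a nonzero limit for almost every $x$. For $\alpha=1$, it uses tanh or erf with layer-dependent variances. For $\alpha=1/2$, it uses $\phi(z)=1+\max(z,-2a)$ with $\sigma_w^2=2$, $\sigma_b=0$ and $q_0$ large enough.

A ReLU layer has $\chi_l=1-\sigma_{b,l}^2/q_l\le1$. All three lower bounds therefore hold for ReLU networks with arbitrary variances.

## 5. A Toy Example: Continuous Depth

This section is a heuristic guide and is not used in the proofs. Let $u$ be the relative gap between the diagonal and off-diagonal entries of the NTK, so that $\kappa\approx1+m(1-u)/u$.

Each new layer adds a nearly constant matrix to the NTK, which dilutes the gap. Only the nonlinearity reopens it. Let $N$ measure the total nonlinearity applied so far, and let $t$ measure the total dilution. Then
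$$\frac{du}{dt}\approx-u+(1+\alpha)(1-u)\frac{dN}{dt}.$$

The same nonlinearity erases the geometry of the inputs, so that the predictor has size $e^{-\alpha N}$. Moreover, dilution cannot be avoided: $t$ is at least about $(1+1/\alpha)\log l-N$.

Holding $u$ constant now gives the exponent in Theorem 3. Keeping $N$ bounded requires $\int u\,d\log l<\infty$, which is the test in Theorem 2.

## 6. Large-Depth Bounds on the NTK

In this section and Appendix A, the constant $C$ may change from line to line and depends only on $\alpha,C_0,b$. The four lemmas below use Assumption A and are proved in Appendix A. The constructions for Theorems 2(b), 2(c) and 3(b) are in Appendices B and C.

### 6.1 Evolution of the kernels

Put $\epsilon_l(c)=1-c_l(c)$ and $\bar\epsilon_l=\epsilon_l(0)$. Define
$$\rho_l(\epsilon)=\frac1\epsilon\int_0^\epsilon\psi_l,\qquad h_l=\frac{\psi_l}{\rho_l},\qquad \Lambda_l=\prod_{k=1}^l\chi_k,\qquad T_l=\sum_{k=0}^l\Lambda_k^{-1},\qquad t_l=\log T_l .$$
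For $c\in[0,1)$, the recursion (1) gives $\epsilon_l=\chi_l\,\epsilon_{l-1}\,\rho_l(\epsilon_{l-1})$. Therefore
$$\bar\epsilon_l=\Lambda_le^{-N_l},\qquad\text{where }N_l=\sum_{k=1}^ln_k,\quad n_k=-\log\rho_k(\bar\epsilon_{k-1}).\tag{3}$$
Since $d\log\epsilon_l/d\log\epsilon_{l-1}=h_l(\epsilon_{l-1})$, we also have
$$-\frac{\epsilon_l'(c)}{\epsilon_l(c)}=\frac{H_l(c)}{1-c},\qquad H_l=\prod_{k=1}^lh_k(\epsilon_{k-1}).\tag{4}$$
Unrolling (1) gives $\theta_l(1)=\Lambda_lT_l$ and
$$\bar\theta_l=\sum_{j=0}^l\frac{c_j\,\Pi_{j,l}}{\Lambda_jT_l},\qquad \Pi_{j,l}=\prod_{i=j+1}^l\psi_i(\epsilon_{i-1}).\tag{5}$$
Finally, write
$$\bar\theta_l=(1-u_l)+u_lQ_l,\qquad u_l=1-\bar\theta_l(0)>0,\qquad s_l=Q_l(b).$$
Then $Q_l$ is a generating function with $Q_l(0)=0$, and $|Q_l|\le s_l$ on $[-b,b]$.

**Lemma 1 (one layer).** We have $\psi_l\le\rho_l\le1$ and $\psi_l\le h_l\le1$. Each $g\in\{\psi_l,\rho_l,h_l\}$ satisfies $1-g(\epsilon)\asymp-\log g(\epsilon)\asymp\epsilon^\alpha$. If $\limsup\chi_l\le1$, then $\bar\epsilon_l\to0$.

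Under Assumption B, with $n=\nu_l\epsilon^\alpha/(1+\alpha)$,
$$-\log\rho_l=n+O(n^2),\qquad-\log h_l=\alpha n+O(n^2),\qquad-\log\psi_l=(1+\alpha)n+O(n^2).$$

**Lemma 2 (spectrum and predictor).** We have $u_l\ge(m-1)/(\kappa_l+m-1)$ and $\Delta_l\le4ms_l$. If $ms_l\le1/2$, then
$$\kappa_l=\Big(1+m\frac{1-u_l}{u_l}\Big)\big(1+O(ms_l)\big).$$

**Lemma 3 (nonlinearity erases the data).** We have $s_l\le Ce^{-N_l/C}$. Under Assumption B,
$$s_l\le C\exp\Big(-\alpha N_l+C\sum_{k\le l}n_k^2\Big).$$

**Lemma 4 (conditioning consumes nonlinearity).** For every $l\ge1$,
$$\sum_{k=1}^lu_k(t_k-t_{k-1})\le1+\sum_{k=1}^l\Big[\big(1-\psi_k(\bar\epsilon_{k-1})\big)(1-u_{k-1})+\frac{\bar\epsilon_{k-1}}{\theta_{k-1}(1)}\Big]\le1+CN_l,\tag{6}$$
$$t_l\ge(1+1/\alpha)\log l-N_l-\alpha^{-1}\log(CN_l).\tag{7}$$

### 6.2 Finite depth: proof of Theorem 1

Suppose $u_k\ge u$ for $1\le k\le l$. Then (6) gives $ut_l\le1+CN_l$, and (7) gives $t_l\ge\log l-C(1+N_l)$. Hence
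$$u\log l\le C(1+N_l).\tag{8}$$
By Lemma 2 we may take $u=m/(2(m+K_l))$. Lemmas 2 and 3 give $\Delta_l\le Cme^{-N_l/C}$, and the theorem follows. ∎

### 6.3 Slowly growing condition number: proof of Theorem 2(a)

By Lemmas 2 and 3, it suffices to show that the increasing sequence $N_l$ is unbounded. Suppose it is bounded.

Lemma 2 and the positivity of each $u_k$ give $u_k\gtrsim1/\omega_k$. So (6) implies $\sum_k(t_k-t_{k-1})/\omega_k<\infty$.

Put $d_k=t_k-\log(k+1)$, so that $d_0=0$. By (7), $d_k\ge-B$ for some $B\ge0$. Summation by parts gives
$$\sum_{k=1}^l\frac{d_k-d_{k-1}}{\omega_k}=\frac{d_l}{\omega_l}+\sum_{k=1}^{l-1}d_k\Big(\frac1{\omega_k}-\frac1{\omega_{k+1}}\Big)\ge-\frac B{\omega_1}.$$
Therefore $\sum_k\log(1+1/k)/\omega_k<\infty$, contrary to the hypothesis. ∎

### 6.4 Bounded condition number: proof of Theorem 3(a)

Lemma 2 gives $\inf_lu_l>0$. Hence $N_l\to\infty$ by (8), and $s_l\to0$ by Lemma 3. The last part of Lemma 2 now gives
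$$\liminf u_l\ge u_*:=\frac m{m+K-1}.$$

If $\chi_l$ tends to a limit above one, then $N_l\ge\log\Lambda_l$ grows linearly and $\mu_l(x)$ decays exponentially. Otherwise $\bar\epsilon_l\to0$ by Lemma 1. In that case
$$\sum_{k\le l}n_k^2=o(N_l),\qquad 1-\psi_k(\bar\epsilon_{k-1})=(1+\alpha+o(1))n_k.$$
For $k\ge1$ we also have $1/\theta_k(1)=1-T_{k-1}/T_k\le t_k-t_{k-1}$. The terms $\bar\epsilon_{k-1}/\theta_{k-1}(1)$ in (6) can thus be absorbed into its left side.

For each small $\delta>0$, inequalities (6) and (7) become
$$(u_*-\delta)\,t_l\le\big((1+\alpha)(1-u_*)+\delta\big)N_l+O(1),$$
$$t_l\ge(1+1/\alpha)\log l-(1+\delta)N_l-O(1).$$
Eliminating $t_l$ and letting $\delta\to0$ yields
$$\liminf\frac{\alpha N_l}{\log l}\ge\frac{(1+\alpha)u_*}{u_*+(1+\alpha)(1-u_*)}=a.$$
Lemmas 2 and 3 give $\Delta_l\le l^{-a+o(1)}$. ∎

### 6.5 The effect of tuning to the final depth

The maximum over layers in Theorem 1 cannot be replaced by $\kappa_l$ alone. Likewise, Theorems 2(a) and 3(a) need a single sequence of layers.

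To see this, fix a depth $L$ and take ReLU, tanh or erf with constant $q_l$. Choose $\chi_1=L^{-1/\alpha}$ and $\chi_2=\dots=\chi_L=1$. Appendix D shows that $\kappa_L$ stays bounded as $L\to\infty$, while $\mu_L$ tends to a continuous interpolant. The ill-conditioning required by Theorem 1 has moved into the hidden layers.

## 7. Conclusion and Future Work

For a sequence of uniformly nonlinear layers, the conflict observed by Xiao et al. cannot be avoided. Its cost, however, can be lowered from an exponential condition number to any rate that passes the integral test, and no further. Under the hypotheses of Theorem 3, their critical networks have the best decay exponent for their conditioning, and are single points on a continuous frontier.

We have not found the sharp exponent when $\chi_l$ oscillates with $\limsup\chi_l>1$, although Theorems 1 and 2 still apply there. Finite width, layer-dependent learning rates and growing datasets also remain to be studied.

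## Appendix A. Signal Propagation with Varying Layers

### A.1 Proof of Lemma 1

The orderings hold because $\psi_l$ is nonincreasing and $\psi_l(0)=1$. Integrating Assumption A gives $1-\rho_l\asymp\epsilon^\alpha$. For a small constant $\delta$,
$$1-\psi_l\ge1-h_l\ge\rho_l-\psi_l\ge\delta\big(\psi_l(\delta\epsilon)-\psi_l(\epsilon)\big)\ge\delta(C_0^{-1}-C_0\delta^\alpha)\epsilon^\alpha .$$
All three functions are at least $C_0^{-1}$, so $-\log g\asymp1-g$. The expansions follow by integrating Assumption B.

Finally, $\bar\epsilon_l\le\chi_l\bar\epsilon_{l-1}\exp(-\bar\epsilon_{l-1}^\alpha/C)$. Suppose $\limsup\chi_l\le1$ and fix $\delta>0$. For large $l$, the sequence contracts by a fixed factor while it exceeds $\delta$, and at most doubles otherwise. Hence $\limsup\bar\epsilon_l\le2\delta$. ∎

### A.2 Proof of Lemma 2

Drop the index $l$. The normalized training kernel is
$$M=(1-u)\mathbf 1\mathbf 1^T+uG,\qquad G=[Q(\langle x_i,x_j\rangle)]=I+E.$$
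Here $G$ is positive semidefinite with trace $m$, and $\|E\|\le ms$. Thus $\lambda_{\max}(M)\ge m(1-u)$. Taking the trace on $\mathbf 1^\perp$ gives $\lambda_{\min}(M)\le um/(m-1)$. This proves the bound on $u$.

If $ms>1/2$, the bound on $\Delta$ is trivial, so assume $ms\le1/2$. Let $M_0=(1-u)\mathbf 1\mathbf 1^T+uI$. Then $(1-ms)M_0\preceq M\preceq(1+ms)M_0$, which gives the formula for $\kappa$.

Put $w=uM^{-1}Y$ and $\beta=(1-u)\mathbf 1^TM^{-1}Y$. Whenever $M$ is invertible,
$$\mu(x)=\beta+\sum_iw_iQ(\langle x,x_i\rangle),\qquad Gw+\beta\mathbf 1=Y,\qquad(1-u)\mathbf 1^Tw=u\beta.\tag{9}$$
Since $M\succeq uI/2$, we have $\|w\|\le2\sqrt m$. The labels are centered, so
$$\mathbf 1^Tw+m\beta=-\mathbf 1^TEw.\tag{10}$$
By (9), the two terms on the left cannot have opposite signs. Hence $|\beta|\le2ms$. The sum in (9) is also at most $2ms$ in absolute value. ∎

### A.3 Proof of Lemma 3

Let $c\in[0,1)$. Convexity and Lemma 1 give
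$$-\epsilon\psi_i'/\psi_i\le C_0(1-\psi_i)\le C(1-h_i).$$
With (4), this produces a telescoping sum:
$$(1-c)(\log\Pi_{j,l})'\le C\sum_{i=j+1}^l(1-h_i)H_{i-1}=C(H_j-H_l).$$
Since $\psi_i\le h_i$, we have $\Pi_{j,l}\le H_l/H_j$. It follows that
$$\Pi_{j,l}(H_j-H_l)\le H_l(1-\Pi_{j,l}),\qquad(1-c)\,c_j'\,\Pi_{j,l}=\epsilon_jH_j\Pi_{j,l}\le\epsilon_jH_l.$$
Both $\epsilon_j$ and $1-\Pi_{j,l}$ are at most $1-c_j\Pi_{j,l}$. Therefore
$$0\le(c_j\Pi_{j,l})'\le\frac{CH_l}{1-c}\,(1-c_j\Pi_{j,l}).\tag{11}$$
Average (11) with the weights in (5), and use $1-\bar\theta_l(c)\le u_l$. This gives $Q_l'\le CH_l/(1-c)$, so $s_l\le C\sup_{[0,b]}H_l$.

The function $\epsilon_k$ is concave and nonincreasing on $[0,1]$, and vanishes at $1$. Hence $(1-c)\bar\epsilon_k\le\epsilon_k(c)\le\bar\epsilon_k$. Lemma 1 now gives $H_l\le e^{-N_l/C}$ on $[0,b]$, which proves the first claim.

Integrating (4) gives $\log(\bar\epsilon_k/\epsilon_k(c))\le Ce^{-N_k/C}$ on $[0,b]$. The $n_k$ are bounded, so comparison with an integral yields
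$$\sum_k\big(\bar\epsilon_k^\alpha-\epsilon_k(c)^\alpha\big)\le C\sum_kn_{k+1}e^{-N_k/C}\le C.$$
Under Assumption B, the expansions in Lemma 1 then give
$$-\log H_l(c)\ge\alpha N_l-C-C\sum_{k\le l}n_k^2.\qquad∎$$

### A.4 Proof of Lemma 4

Let $\Gamma_k(c)=T_k(1-\bar\theta_k(c))$. With $\psi_k$ evaluated at $\epsilon_{k-1}$, the recursion (1) reads
$$\Gamma_k=\psi_k\Gamma_{k-1}+\epsilon_k/\Lambda_k+(1-\psi_k)T_{k-1}.\tag{12}$$
Set $c=0$ and divide by $T_{k-1}$. Since $\bar\epsilon_k/\Lambda_k\le\bar\epsilon_{k-1}/\Lambda_{k-1}$, we obtain
$$u_k\frac{T_k}{T_{k-1}}-u_{k-1}\le(1-\psi_k)(1-u_{k-1})+\frac{\bar\epsilon_{k-1}}{\theta_{k-1}(1)}.$$
The left side is at least $u_k-u_{k-1}+u_k(t_k-t_{k-1})$. The right side is at most $Cn_k$, because $\theta_{k-1}(1)\ge1$ and $\bar\epsilon_{k-1}\le\bar\epsilon_{k-1}^\alpha$. Summing over $k$ proves (6).

For (7), use (3) and Jensen's inequality:
$$T_l\ge e^{-N_l}\sum_{k<l}\bar\epsilon_k^{-1}\ge e^{-N_l}\,l\,\Big(\frac1l\sum_{k<l}\bar\epsilon_k^\alpha\Big)^{-1/\alpha}\ge e^{-N_l}\,l^{1+1/\alpha}(CN_l)^{-1/\alpha}.\qquad∎$$

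## Appendix B. Asymptotics of the Mean Predictor

From here on, implied constants may depend on the network. Those in estimates of $\kappa_l$ may also depend on the data.

We use the continuity theorem for generating functions. If a sequence of them converges on $[0,1]$ to a function that is continuous at $1$, then the limit is a generating function and the coefficients converge in $\ell^1$.

### B.1 Summable nonlinearity

**Proposition 1.** Suppose Assumption A holds and $\sum_l\Lambda_l^\alpha<\infty$. Suppose $\Lambda_l$ is comparable to a nonincreasing sequence, and $\Lambda_{2l}\gtrsim\Lambda_l$. Suppose also that, for some $\nu>0$,
$$\sup_{0<\epsilon\le\Lambda_{l-1}}\big|\epsilon^{-\alpha}(1-\psi_l(\epsilon))-\nu\big|\to0.\tag{13}$$
Then $\kappa_l\asymp1/(l\Lambda_l^\alpha)$, $Q_l$ converges to a generating function $Q$, and the network generalizes at infinite depth.

Moreover, suppose $y_i=\beta_0+g(x_i)$, where $g$ lies in the reproducing kernel Hilbert space of $Q(\langle\cdot,\cdot\rangle)$. Then the limiting predictor satisfies
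$$|\mu_\infty(x)-\beta_0-g(x)|\lesssim\|g\|\min_i\|x-x_i\|^\alpha,$$
with a constant independent of the training set.

*Proof. The limiting kernel.* On $[0,1]$ we have $\epsilon_k\le\Lambda_k$. By Lemma 1 and summability,
$$\epsilon_l(c)/\Lambda_l=(1-c)\prod_{k\le l}\rho_k(\epsilon_{k-1})\longrightarrow\Psi(c)\asymp1-c.$$
For the same reason, $\Pi_{j,l}\to1$ as $j\to\infty$, uniformly in $l\ge j$.

The hypotheses on $\Lambda_l$ give $T_l\asymp l/\Lambda_l$, so $\Lambda_l^\alpha T_l\to\infty$. They also give
$$B_l:=\sum_{k<l}\Lambda_k^\alpha T_k\asymp l^2\Lambda_l^{\alpha-1}.$$
By (13), the last two terms of (12) sum to $(\nu\Psi(c)^\alpha+o(1))\Lambda_{k-1}^\alpha T_{k-1}$. Unrolling (12) therefore gives $\Gamma_l(c)/B_l\to\nu\Psi(c)^\alpha$. It follows that
$$u_l\asymp l\Lambda_l^\alpha,\qquad Q_l\to Q=1-(\Psi/\Psi(0))^\alpha\quad\text{on }[0,1].$$
Summability and monotonicity imply $u_l\to0$. By the continuity theorem, $Q$ is a generating function and $Q_l\to Q$ uniformly on $[-1,1]$.

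*Strict positivity.* We claim that $Q$ is not a polynomial. For $\alpha<1$, this follows from $1-Q(c)\asymp(1-c)^\alpha$.

For $\alpha=1$, the function $Q$ is also the limit of the generating functions $1-\epsilon_l/\bar\epsilon_l$. Their derivatives are $(\Lambda_l/\bar\epsilon_l)\Pi_{0,l}$, and $\Lambda_l/\bar\epsilon_l\ge1$. Each factor of $\Pi_{0,l}$ is a nonconstant generating function. So $\Pi_{0,j}$ has a positive coefficient of degree at least $j$, and $\Pi_{0,l}$ dominates $\Pi_{j,l}(0)\Pi_{0,j}$ coefficientwise. Since $\inf_l\Pi_{j,l}(0)>0$, the claim follows.

The entrywise powers of $[\langle x_i,x_j\rangle]$ are positive semidefinite and tend to $I$. Hence $G_\infty=[Q(\langle x_i,x_j\rangle)]$ is positive definite. For large $l$, the normalized training kernel thus has $\lambda_{\min}\gtrsim u_l$ and $\lambda_{\max}\le m$. With Lemma 2, this gives $\kappa_l\asymp1/u_l$.

*The predictor.* The linear system in (9) converges to the nonsingular system
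$$G_\infty w+\beta\mathbf 1=Y,\qquad\mathbf 1^Tw=0.$$
So $\mu_l$ converges uniformly to the continuous interpolant $\mu_\infty=\beta+\hat g$, where $\hat g=\sum_iw_iQ(\langle\cdot,x_i\rangle)$.

The function $g-\hat g$ is constant on the training set. Since $\mathbf 1^Tw=0$, it is orthogonal to $\hat g$, and so its norm is at most $\|g\|$. For any $i$, the error at $x$ equals
$$|(g-\hat g)(x)-(g-\hat g)(x_i)|\le\|g\|\sqrt{2-2Q(\langle x,x_i\rangle)}\lesssim\|g\|\,\|x-x_i\|^\alpha.\qquad∎$$

### B.2 Power laws

**Proposition 2.** Suppose Assumptions A and B hold with $\nu_l\to\nu$. Suppose $\Lambda_l^\alpha\sim\lambda l^{a-1}$, where $\lambda>0$ and $0<a<1+\alpha$. Then $\chi_l\to1$,
$$\kappa_l\to1+m\Big(\frac1a-\frac1{1+\alpha}\Big),$$
and $l^a\mu_l(x)$ has a nonzero limit for almost every $x$.

*Proof. The gap.* We have $\chi_l=\Lambda_l/\Lambda_{l-1}\to1$, so $\bar\epsilon_l\to0$. Fix $c\in[0,1)$ and put $Z_l=(\Lambda_l/\epsilon_l)^\alpha$. Then $Z_l=Z_{l-1}\rho_l^{-\alpha}$, and Lemma 1 gives
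$$Z_l-Z_{l-1}=\frac{\alpha\nu_l}{1+\alpha}\,\Lambda_{l-1}^\alpha\big(1+O(\epsilon_{l-1}^\alpha)\big).\tag{14}$$
Summing, we obtain
$$Z_l\sim\frac{\nu\lambda}{\gamma}\,l^a,\qquad\nu\epsilon_l^\alpha\sim\frac\gamma l,\qquad\text{where }\gamma=\frac{(1+\alpha)a}\alpha.$$
Write $\tau=j/l$. Then $c_j\to1$ and $\Pi_{j,l}=\tau^\gamma+o(1)$, uniformly for $\tau$ bounded away from zero.

Place the weights in (5) at the points $j/l$. They converge weakly to $\tilde\gamma\tau^{\tilde\gamma-1}d\tau$, where $\tilde\gamma=(1+\alpha-a)/\alpha>0$. Since $0\le c_j\Pi_{j,l}\le1$, we get $1-u_l\to\tilde\gamma/(\tilde\gamma+\gamma)$. Equivalently,
$$\frac{1-u_l}{u_l}\to\frac1a-\frac1{1+\alpha}.\tag{15}$$

*The data-dependent part.* By definition,
$$Z_lH_l=(1-c)^{-\alpha}\prod_{k\le l}h_k\rho_k^{-\alpha}.$$
By Lemma 1, the $k$th factor has logarithm $O(\bar\epsilon_{k-1}^{2\alpha})=O(k^{-2})$, uniformly in $c$. Also $Z_l(c)\ge Z_l(0)\gtrsim l^a$. Therefore $l^aH_l/(1-c)$ is $O((1-c)^{-1-\alpha})$ uniformly in $l$, and it converges to a function $W(c)\asymp(1-c)^{-1-\alpha}$.

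Compare the derivative of the convex function $\psi_i$ with its chords from $\epsilon$ to $(1\pm\delta)\epsilon$, and let $\delta\to0$ after $\epsilon\to0$. Assumption B gives $-\epsilon\psi_i'(\epsilon)=(\alpha\nu_i+o(1))\epsilon^\alpha$, uniformly in $i$. By (4), for $\tau$ bounded away from zero,
$$l^a(\log\Pi_{j,l})'=(1+o(1))\sum_{i=j+1}^l\frac{\alpha\gamma}i\Big(\frac li\Big)^aW(c)=(1+\alpha)(\tau^{-a}-1)W(c)+o(1).$$
In the same range, $l^ac_j'\Pi_{j,l}\le\epsilon_jl^aH_l/(1-c)\to0$. For every $j$, inequality (11) bounds $l^a(c_j\Pi_{j,l})'$ by $O((1-c)^{-1-\alpha})$.

Averaging in (5) shows that $l^aQ_l'$ converges to a positive multiple of $W$, with the same domination. After integration,
$$l^aQ_l\to A\text{ on }[0,1),\qquad A(c)\to\infty\text{ as }c\to1.$$
The series $l^aQ_l$ have nonnegative coefficients, so they are locally uniformly bounded in the open unit disc. By Vitali's theorem, they converge there to an analytic extension of $A$.

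*Spectrum and predictor.* We now have $s_l=O(l^{-a})$, so Lemma 2 and (15) give the limit of $\kappa_l$.

In (9), $\beta\to0$, $w\to Y$, and $l^aE$ converges. Equation (10) reads $(m+u/(1-u))\beta=-\mathbf 1^TEw$, so $l^a\beta$ has a limit $\beta_\infty$. For $x\notin\{\pm x_i\}$ we conclude that
$$l^a\mu_l(x)\to\beta_\infty+\sum_iy_iA(\langle x,x_i\rangle).$$
The limit is real analytic on the punctured sphere, which is connected because $d\ge3$. It is unbounded near any $x_i$ with $y_i\ne0$. Hence it is nonzero almost everywhere. ∎

## Appendix C. Networks That Attain the Bounds

### C.1 ReLU, tanh and erf with varying variances

Fix $q>0$, and take expectations over $z\sim\mathcal N(0,q)$. The choice
$$\sigma_w^2=\chi/\mathbb E\phi'^2,\qquad\sigma_b^2=q-\sigma_w^2\,\mathbb E\phi^2$$
preserves the variance $q$ and gives susceptibility $\chi$. It is admissible for $0<\chi\le\chi_{\max}=q\,\mathbb E\phi'^2/\mathbb E\phi^2$, and $\psi$ does not depend on $\chi$. For ReLU, $\chi_{\max}=1$. For tanh and erf, which are odd and nonlinear, the Gaussian Poincaré inequality gives $\chi_{\max}>1$.

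*Proof of Theorem 2(b).* Put $\omega_0=1$, and choose the susceptibilities so that
$$\Lambda_l^\alpha=\frac1{(l+1)^2}\sum_{j=0}^l\frac1{\omega_j}.$$
The average $(l+1)\Lambda_l^\alpha$ is nonincreasing and at least $1/\omega_l$. In particular $\chi_l\le1$, so the choice is admissible. The sequence $(l+1)^2\Lambda_l^\alpha$ increases, so $\Lambda_{2l}\gtrsim\Lambda_l$. Finally,
$$\sum_l\Lambda_l^\alpha\le2\sum_j\frac1{(j+1)\omega_j}<\infty.$$
Condition (13) follows from Assumption B. Proposition 1 applies and gives $\kappa_l=O(\omega_l)$. ∎

*Proof of Theorem 3(b) for $\alpha=1$.* Since $K>1$, we have $0<a<2$. Take $\Lambda_l=(1+l/l_0)^{a-1}$, with $l_0$ so large that every $\chi_l\le\chi_{\max}$. Proposition 2 applies. ∎

### C.2 Shifted ReLUs with constant variances

Take $\sigma_w^2=2$ and $\sigma_b=0$. Let $\phi(z)=z_++\tilde\phi(z)$, where $\tilde\phi$ is bounded and Lipschitz, $\tilde\phi'$ is integrable, and $\tilde\phi(+\infty)=1$. Define
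$$r(v)=\int_0^\infty\tilde\phi(vy)\,y\,e^{-y^2/2}dy,\qquad D(v)=\int_{\mathbb R}\big(1_{z>0}-\phi'(z)^2\big)e^{-z^2/2v^2}dz.$$
Then $r(v)\to1$ as $v\to\infty$, and $D$ is bounded. Direct expansion gives
$$2\,\mathbb E\phi(vU)^2=v^2+2\sqrt{2/\pi}\,v\,r(v)+O(1),\qquad2\,\mathbb E\phi'(vU)^2=1-\sqrt{2/\pi}\,D(v)/v.$$
With $v_l=\sqrt{q_l}$, the first identity becomes
$$v_l=v_{l-1}+\sqrt{2/\pi}\,r(v_{l-1})+O(1/v_{l-1}).$$
If $q_0$ is large enough, then $v_l$ increases and $v_l\sim\sqrt{2/\pi}\,l$. Since $\chi_l=2\,\mathbb E\phi'(v_{l-1}U)^2\,v_{l-1}^2/v_l^2$, we obtain
$$\log\chi_l=-\Big(2+\frac{D(v_{l-1})}{r(v_{l-1})}\Big)\log\frac{v_l}{v_{l-1}}+O(l^{-2}).\tag{16}$$

We also need one Gaussian identity. Let $U,V$ have correlation $1-\epsilon$, and put $\xi_y=1_{U>y}-1_{V>y}$. The derivative of $\mathbb P(U>y,V>y)$ with respect to the correlation is the joint density at $(y,y)$ (Plackett, 1954). Hence
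$$\mathbb E\xi_y^2=\frac1\pi\int_{1-\epsilon}^1\frac{e^{-y^2/(1+t)}}{\sqrt{1-t^2}}\,dt.\tag{17}$$
This decreases in $|y|$. Uniformly for $|y|\le1$ and $\epsilon\in(0,1]$, it is comparable to $\sqrt\epsilon$ and equals $\pi^{-1}e^{-y^2/2}\sqrt{2\epsilon}\,(1+O(\epsilon))$.

*Proof of Theorem 3(b) for $\alpha=1/2$.* Let $\phi(z)=1+\max(z,z_0)$. With $y=z_0/v_{l-1}$,
$$1-\psi_l(\epsilon)=\frac{\mathbb E\xi_y^2}{2\,\mathbb P(U>y)},\qquad\psi_l(1)=\mathbb P(U>y).$$
By (17), Assumptions A and B hold with $\alpha=1/2$ and $\nu_l\to\sqrt2/\pi$.

Here $r=1+O(v^{-2})$ and $D=z_0+O(v^{-2})$. Summing (16) gives $\Lambda_l^{1/2}\sim\lambda l^{-1-z_0/2}$ for some $\lambda>0$. For $z_0=-2a$, Proposition 2 applies. ∎

For $z_0>0$, Proposition 1 applies instead. This proves the fifth row of Table 1.

### C.3 A logarithmic correction: proof of Theorem 2(c)

For $z\ge0$, let $\eta(z)=p/\big((e+z)\log^2(e+z)\big)$. This function decreases and has integral $p$. In (2), take
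$$z_0=2p+\int_0^\infty\eta^2.$$
The activation belongs to the class of Section C.2, and $\phi'(z)=(1+\eta(z-z_0))1_{z>z_0}$.

*The susceptibilities.* The choice of $z_0$ makes $D(\infty)=0$. Hence
$$D(v)=\int_0^\infty(2\eta+\eta^2)(z)\big(1-e^{-(z+z_0)^2/2v^2}\big)dz+O(v^{-2}).$$
Split the integral at $z=v$. The main term is $2\int_v^\infty\eta=2p/\log(e+v)$. The remaining terms are bounded by a constant times
$$v\,\eta(v)+\int_v^\infty\eta^2+v^{-2}\int_0^v(z+z_0)^2\eta(z)\,dz=O(\log^{-2}v).$$
Splitting the integral for $r$ at $y=v^{-1/2}$ gives $r(v)=1+O(1/\log v)$. So $D/r=2p/\log v+O(\log^{-2}v)$. Summing (16), we find
$$\log\Lambda_l=-2\log v_l-2p\log\log v_l+O(1),\qquad\text{that is,}\qquad\Lambda_l^{1/2}\asymp\frac1{l(\log l)^p}.\tag{18}$$

*Assumption A.* Write $\phi'=(1+\eta(0))1_{z>z_0}-\zeta$, where
$$\zeta(z)=\int_0^\infty|\eta'(t)|\,1_{z>z_0+t}\,dt.$$
Minkowski's inequality and the monotonicity in (17) give
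$$\|\xi_{z_0/v}\|_2\le\|\phi'(vU)-\phi'(vV)\|_2\le(1+2\eta(0))\,\|\xi_{z_0/v}\|_2.$$
For $v\ge z_0$, both $\mathbb E\phi'(vU)$ and $\mathbb E\phi'(vU)^2$ are comparable to one. So is $\psi_l(1)=(\mathbb E\phi')^2/\mathbb E\phi'^2$. Thus Assumption A holds with $\alpha=1/2$.

*Condition (13).* Let $J$ be the interval between $vU$ and $vV$. By the Cauchy–Schwarz inequality,
$$(\zeta(vU)-\zeta(vV))^2\le|J|\int_J\zeta'^2.$$
The midpoint of $J$ is independent of $|J|$ and has density $O(1/v)$. Since $\zeta'\in L^2$,
$$\mathbb E(\zeta(vU)-\zeta(vV))^2\lesssim\mathbb E|J|^2/v=2v\epsilon.$$
For $v=v_{l-1}$ and $\epsilon\le\Lambda_{l-1}$, equation (18) gives $v\epsilon\lesssim(\log l)^{-p}\sqrt\epsilon$. So $\zeta$ is negligible next to the jump of $\phi'$. By (17), condition (13) holds with $\nu=(1+\eta(0))^2\sqrt2/\pi$.

Because $p>1$, equation (18) supplies the remaining hypotheses of Proposition 1. The network therefore generalizes at infinite depth, with $\kappa_l\asymp(\log l)^p$. ∎

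## Appendix D. Tuning to the Final Depth

We prove the claim in Section 6.5, realizing the susceptibilities as in Section C.1. For $c\in[0,1)$, put
$$F(c)=\int_0^{1-c}\psi,\qquad\nu'=\frac{\alpha\nu}{1+\alpha},\qquad R=\frac1{1+\nu'F^\alpha}.$$
For $1\le j\le L$, we have $\epsilon_j^\alpha\le\Lambda_j^\alpha=1/L$. Equation (14) and Lemma 1 give
$$Z_j=F^{-\alpha}+\nu'j/L+O(1/L),\qquad\Pi_{j,L}=(Z_j/Z_L)^{1+1/\alpha}\big(1+O(1/L)\big).$$
The weights in (5) become uniform. Hence
$$\bar\theta_L(c)\to\int_0^1\big(\tau+(1-\tau)R(c)\big)^{1+1/\alpha}d\tau.$$
By the continuity theorem, the limit is a generating function and the convergence extends uniformly to $[-1,1]$.

The limit is not a polynomial. For $\alpha<1$, its derivative at $1$ is infinite. For $\alpha=1$, it equals $(1+R+R^2)/3$. Here $R$ is a geometric series in $F(0)-F(c)$, which is nonconstant and has nonnegative coefficients.

As in Proposition 1, the limiting training matrix is therefore positive definite. So $\kappa_L$ stays bounded, and $\mu_L$ converges uniformly to a continuous interpolant. ∎
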